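\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\fH}{\mathfrak H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spec}{spec}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Element-wise Monotone Adaptive Pole Placement Control under White Process Noise with Optimal Rate for Periodic References}
\author{Claude}
\date{Autonomous unpublished manuscript}
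\maketitle

\begin{abstract}
An adaptive pole placement law is proposed for single-input linear plants with measured state, unknown state and input matrices, and nondegenerate white process noise of known intensity. No probing signal is used. With probability at least $1-\delta$, where $\delta$ is chosen by the user, the error of every controller parameter is monotone on the whole time axis. Without noise, the law converges exponentially under finite excitation. With noise and a generic initial gain, the parameters converge almost surely whenever the bounded reference is not square integrable. For $\delta<1/2$, this condition is necessary for any law with the same guarantees. For nonzero periodic references, the integral squared error of the $i$th parameter is at most $(2v_i+o(1))\ln T\ln\ln T$ with an explicit constant $v_i$. For almost every plant, no convergent monotone law has a smaller constant.
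\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} pole placement control (APPC) tunes a feedback online so that an uncertain linear plant acquires a prescribed spectrum, and it does not rely on matching conditions \cite{IS}. In classical schemes, convergence of the controller parameters is obtained from persistent excitation. Laws with memory need only \emph{finite excitation} (FE) \cite{CJ}, and dynamic regressor extension and mixing (DREM) makes each parameter error monotone \cite{DREM}. Monotonicity is valuable because no gain ever leaves the interval between its initial and ideal values.

Glushchenko and Lastochkin \cite[Theorem 1]{GL} combined these properties in APPC with an unknown input matrix. If the closed-loop regressor is finitely exciting, their law gives element-wise monotone parameter errors and exponential convergence. The theorem rests on an exact regression, so it does not cover disturbances. Its excitation hypothesis concerns closed-loop signals, and \cite[Remark 3]{GL} asks for conditions on the reference and the initial gains instead.

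Later studies extended this design to multi-input plants \cite{MIMO} and to output feedback \cite{PartI}, and weakened the excitation requirement \cite{semi}. For perturbed regressions, instrumental variables were added to DREM to recover asymptotically exact estimates under independence and excitation hypotheses \cite{IVD,GL26}. Wang, Baldi and van Waarde \cite{WBW} treat model reference control with bounded process noise under a weak condition on the data, and their gains converge to an approximate solution of the matching equations. Miller \cite{Miller} obtains exponential stability and a bounded noise gain for discrete-time APPC with a known convex compact parameter set. Stochastic APPC schemes use modified least-squares estimates, often with added dither \cite{Guo,ChenCao}. To the best of our knowledge, none of these results gives monotone convergence of the controller parameters under noise, or determines when it is possible and what it costs.

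This study answers these questions for white process noise, keeping the control law of \cite{GL} and replacing its adaptive law. The contribution is as follows.
\begin{enumerate}
\item Element-wise monotonicity is guaranteed for all time with any prescribed probability $1-\delta<1$. Without noise, the monotonicity, boundedness and exponential convergence of \cite[Theorem 1]{GL} are recovered under FE.
\item With noise, FE is replaced by conditions on the reference $r$ and the initial gain. The parameters converge almost surely if $r\notin L_2$ and no two eigenvalues of the initial closed loop, which may be unstable, sum to zero.
\item The condition $r\notin L_2$ is necessary when $\delta<1/2$. The value $\delta=0$ is unattainable, and the eigenvalue condition cannot be omitted in general.
\item For nonzero periodic references and almost every plant, the least integral squared error of a convergent monotone law is $(2v_i+o(1))\ln T\ln\ln T$. The proposed law attains it.
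\end{enumerate}

Several tools are borrowed. Time-uniform confidence sets come from the method of mixtures \cite{RS,PKL,APS}, and their iterated-logarithm versions are developed in \cite{HRMS,WWR,Janz}. Confidence regions based on instruments appear in \cite{SC}, and waiting until a confidence set certifies a stabilizing gain appears in \cite{Treven}. Farrell \cite{Farrell} and Duchi and Haque \cite{DH} proved that time-uniform error bounds must contain an iterated logarithm infinitely often. Our lower bound is instead pathwise and cumulative, and holds in closed loop. Its proof uses the Bayesian embedding of \cite{Sternby,Kumar}. The counterexample for the eigenvalue condition builds on the inconsistency of least squares under repeated explosive roots \cite{PM}.

Section II states the problem. Section III presents the adaptive law and the theorems, and Section IV works out an example. The proofs are collected in the Appendix.

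\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ the corresponding inner product, $\spec\{\cdot\}$ the spectrum, $\adj\{\cdot\}$ the adjugate, and $e_n$ the last coordinate vector of $\R^n$. Filters are written in terms of $p=d/dt$ and start from zero initial conditions. The process $W$ is a standard Wiener process in $\R^n$. For a scalar or vector signal $\psi$, we put $V_\psi(t)=\int_0^t\psi\psi\T ds$. Constants denoted by $C$, and those implied by $O(\cdot)$, may depend on the sample path but not on time.

\begin{definition}
A signal $\psi$ is finitely exciting ($\psi\in\mathrm{FE}$) if $V_\psi(t_e)\succeq\alpha I$ for some $t_e>0$ and $\alpha>0$.
\end{definition}

Two standard facts are used.

\begin{lemma}\label{L1}
1) Let $\psi$ be progressively measurable and locally bounded, $\lambda>0$ and $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, for all $t\ge0$,
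\begin{equation}\label{mix}
\Big\|\int_0^t dW\psi\T\,(\lambda I+V_\psi(t))^{-1/2}\Big\|^2\le n\ln\det(I+V_\psi(t)/\lambda)+2\ln(1/\epsilon).
\end{equation}
2) Let $dz=Hz\,dt+L\,dW$ with $H$ Hurwitz, and let $b(t)$ be a bounded deterministic function. Almost surely (a.s.), $z(t)=O(t^\epsilon)$ for every $\epsilon>0$, $V_z(t)/t$ tends to the stationary covariance of $z$, and $\int_0^tzb\,ds=o(t)$. The bound $O(t^\epsilon)$ also holds for $\int_t^\infty e^{H(s-t)}L\,dW(s)$.
\end{lemma}

Part 1 is the mixture bound \cite{PKL,APS}. It is Ville's maximal inequality for the supermartingale $\exp(\langle\Lambda,\int dW\psi\T\rangle-\frac12\tr\Lambda V_\psi\Lambda\T)$, averaged over $\Lambda$ with independent $N(0,1/\lambda)$ entries. Part 2 follows from the ergodic theorem, Gaussian tail bounds and the Borel--Cantelli lemma.

\section{Problem Statement}
Consider the plant
\begin{equation}\label{plant}
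dx=\Theta\Phi\,dt+\sigma G\,dW,\quad x(0)=x_0,\quad y=h\T x,\qquad
\Theta=[A\;\;B],\quad \Phi=[x\T\;\;u]\T .
\end{equation}
The state $x\in\R^n$ is measured, $u\in\R$ is the control, and $A$, $B$ are unknown. The vector $h\ne0$, the invertible matrix $G$ and the level $\sigma\ge0$ are known. The last requirement is mild, since $\sigma^2GG\T t$ is the quadratic variation of $x$. The plants of \cite{GL} correspond to $\sigma=0$ and $B=be_n$.

The desired poles are the roots of a monic Hurwitz polynomial $\chi$ of degree $n$. We assume only that $\Theta$ lies in the open set of full measure
\[
\cD=\{[A\;\;B]:\ (A,B)\text{ is controllable},\ h\T\adj\{-A\}B\ne0\}.
\]
On $\cD$, the gains that assign these poles and give unit static gain are
\begin{equation}\label{gains}
K_x=-e_n\T[B\;\;AB\;\cdots\;A^{n-1}B]^{-1}\chi(A),\qquad
K_r=\frac{\chi(0)}{h\T\adj\{-A\}B}\ne0 .
\end{equation}
We write $\theta=[K_x\;\;K_r]\T=f(\Theta)$ and $A_\Sigma=A+BK_x$. The map $f$ is smooth on $\cD$.

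Let the reference $r$ be deterministic, bounded and piecewise continuous. As in \cite{GL}, the control law is
\begin{equation}\label{control}
u=\hat\theta\T\omega=\hat K_xx+\hat K_rr,\qquad \omega=[x\T\;\;r]\T,\qquad
\hat\theta(0)=\theta_0=[K_{x0}\;\;K_{r0}]\T,\quad K_{r0}\ne0 .
\end{equation}
The reference model is the ideal closed loop driven by the same noise,
\[
dx_{ref}=(A_\Sigma x_{ref}+BK_rr)\,dt+\sigma G\,dW .
\]
It is used only in the analysis. With $e_{ref}=x-x_{ref}$, $\tilde\theta=\hat\theta-\theta$ and $\omega_{ref}=[x_{ref}\T\;\;r]\T$, the error equation is
\begin{equation}\label{error}
\dot e_{ref}=\big(A_\Sigma+B(\hat K_x-K_x)\big)e_{ref}+B\tilde\theta\T\omega_{ref}.
\end{equation}

\begin{definition}
An adaptive law is \emph{admissible} if $\hat\theta(t)$ is a nonanticipating Borel functional of the path of $x$, right-continuous and locally bounded in $t$, and the system \eqref{plant}, \eqref{control} has a solution on $[0,\infty)$ for each $\Theta\in\cD$.
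\end{definition}

\textbf{\emph{Goal.}} \emph{Given $\delta\in(0,1)$, find an admissible law such that $\tilde\theta(t)\to0$ a.s. and, with probability at least $1-\delta$,}
\begin{equation}\label{mono}
|\tilde\theta_i(t_a)|\le|\tilde\theta_i(t_b)|\qquad\text{for all }t_a\ge t_b\ge0,\quad i=1,\dots,n+1 .
\end{equation}

For almost sure convergence under noise, the following assumption is used.

\begin{assumption}\label{A1}
The matrix $F=A+BK_{x0}$ satisfies $\spec\{F\}\cap\spec\{-F\}=\emptyset$.
\end{assumption}

\begin{remark}
For a controllable pair, $\det(F\otimes I+I\otimes F)$ is a nonzero polynomial in $K_{x0}$. Hence, for every plant in $\cD$, Assumption~\ref{A1} holds with probability one if $K_{x0}$ is drawn from a density. The matrix $F$ need not be Hurwitz.
\end{remark}

\section{Main Result}
A monotone law cannot undo an overshoot, so it may move a parameter only as far as the data justify. The design has two steps. \textbf{Step 1} builds nested convex confidence sets for $\Theta$ that shrink even while the loop is unstable. \textbf{Step 2} maps them to nested intervals for the components of $\theta$ and moves each adjustable parameter toward the nearer end of its interval.

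\textbf{Step 1.} In an unstable loop, $\ln\det(I+V_\Phi)$ grows linearly in time, and so does the information about the stable modes. The bound \eqref{mix} with $\psi=\Phi$ is then too coarse to identify these modes. We therefore add instruments from which the growing modes have been removed.

Let $\fH=1/(p+1)$ and $\zeta_0=x$. For $\nu=1,\dots,n-1$, let $\zeta_\nu(t)$ be the component of $x(t)$ orthogonal to $\fH x(t),\dots,\fH^\nu x(t)$. Let $\Psi$ be the list of the $N=(n+1)(n^2+1)$ scalar signals
\[
\fH^lr\quad\text{and the entries of}\quad\fH^l\zeta_\nu,\qquad l=0,\dots,n,\quad\nu=0,\dots,n-1 .
\]
A \emph{test} is a triple $(\psi,\lambda,w)$ of one of two kinds:
\[
\Big(\psi,1,\frac1{2N}\Big),\ \psi\in\Psi;\qquad
(\Phi,2^m,w_m),\ \ w_m=\frac1{2\log_2(m+2)}-\frac1{2\log_2(m+3)},\ \ m=0,1,\dots
\]
The weights $w$ sum to one. For a candidate matrix $\Theta'$, define the measurable residual
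\[
M_\psi(t,\Theta')=G^{-1}\int_0^t(dx-\Theta'\Phi\,ds)\,\psi\T .
\]
The candidate passes the test at time $t$ and level $j\ge0$ if
\begin{equation}\label{test}
\big\|M_\psi(t,\Theta')(\lambda I+V_\psi(t))^{-1/2}\big\|^2\le
\sigma^2\Big[n\ln\det(I+V_\psi(t)/\lambda)+2\ln\frac1{w\delta}+2j\Big].
\end{equation}

Fix a period $T_s>0$ and put $t_k=kT_s$. Let $\cS_k(j)$ be the set of candidates that, at each $t_l$ with $1\le l\le k$, pass at level $j$ all tests of the first kind and those of the second kind with $m\le l$. These sets are closed, decrease with $k$ and increase with $j$. The constraints are jointly convex in $(\Theta',j)$. Put
\begin{equation}\label{sets}
j_k=\min\{j\in\{0,1,\dots\}:\ \cS_k(j)\ne\emptyset\},\qquad \cC_k=\cS_k(j_k+1).
\end{equation}
The level rises only when the data contradict every candidate. This lets the law recover when the confidence statement fails.

\begin{proposition}\label{P1}
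The event $\cE=\{\Theta\in\cS_k(0)\text{ for all }k\}$ has probability at least $1-\delta$, and it is certain if $\sigma=0$. Almost surely, $\Theta\in\bigcap_k\cS_k(j)$ for some finite $j$.
\end{proposition}

\textbf{Step 2.} Suppose that $\cC_k$ is bounded and contained in $\cD$. If it is a single point, put $\cB_k=f(\cC_k)$. Otherwise, let $q_k$ be the largest integer power of $2$ not exceeding $(\diam\cC_k)^2$. Let $\cB_k$ be the smallest axis-parallel box that contains $f(\cC_k)$ and has its vertices in $q_k\mathbb Z^{n+1}$.

The index $k$ is \emph{certified} if $\cB_k$ is defined and, for all $[K\;\;\kappa]\T\in\cB_k$ and $[A'\;\;B']\in\cC_k$, the matrix $A'+B'K$ is Hurwitz and $\kappa\ne0$. Let $\theta^\circ_k$ be the point of $\cB_k$ nearest to $\theta_0$ if $k$ is certified, and let $\theta_k^\circ=\theta_0$ otherwise. The adaptive law, with any gain $\gamma>0$, is
\begin{equation}\label{law}
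\dot{\hat\theta}=-\gamma(\hat\theta-\theta^\circ_k),\quad t\in[t_k,t_{k+1});\qquad
\hat\theta(t_k):=\theta_0\ \text{ if }j_k>j_{k-1}.
\end{equation}
On each sampling interval the closed loop is linear, with bounded coefficients that are fixed at the start of the interval. Hence it has a unique global solution, and the law is admissible.

\begin{proposition}\label{P2}
Let $\sigma>0$, $\Theta\in\cD$, $r\notin L_2$, and let Assumption~\ref{A1} hold. Then, under \eqref{law}, a.s. $j_k$ is constant from some index $k_*$ on, $\cC_k$ is compact for large $k$, and $\bigcap_{k\ge k_*}\cC_k=\{\Theta\}$.
\end{proposition}

To state the rate, let $\sigma>0$ and let $r\notin L_2$ be periodic, for instance a nonzero constant. Put $\Phi_{ref}=[x_{ref}\T\;\;\theta\T\omega_{ref}]\T$ and
\begin{equation}\label{vi}
S=\lim_{t\to\infty}\frac{V_{\Phi_{ref}}(t)}t,\qquad
v_i=\sigma^2\big\|G\T J_iS^{-1/2}\big\|^2,\qquad J_i=\frac{\partial f_i}{\partial\Theta}(\Theta).
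\end{equation}
By Lemma~\ref{L1}, the limit exists a.s. and is deterministic. It is positive definite, because the noise part of $x_{ref}$ has a nonsingular covariance and $K_rr$ has positive mean square. Also $v_i>0$. Indeed, replacing $A$ by $A+BK$ changes $K_x$ by $-K$, and scaling $B$ scales $K_r$ inversely, so $J_i\ne0$.

\begin{theorem}\label{T1}
For every $\Theta\in\cD$ and $x_0\in\R^n$, the law \eqref{law} has the following properties.
\begin{enumerate}
\item On the event $\cE$, $\hat\theta$ is continuous and \eqref{mono} holds. This has probability at least $1-\delta$ and is certain if $\sigma=0$.
\item There are $\varrho_0,c>0$, depending only on $\Theta,\chi,h$, for which the following holds on $\cE$. If $V_\Phi(t_k)\succeq\alpha I$ with $\alpha>0$ and
\[
\varrho:=2\sigma\|G\|\frac{\sqrt{1+\alpha}}{\alpha}\Big[n\ln\det(I+V_\Phi(t_k))+2\ln\frac1{w_0\delta}+2\Big]^{1/2}\le\varrho_0,
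\]
then $\|\tilde\theta(t)\|\le e^{-\gamma(t-t_k)}\|\tilde\theta(0)\|+c\varrho$ for $t\ge t_k$. In particular, if $\sigma=0$ and $\Phi\in\mathrm{FE}$, then $\xi=[e_{ref}\T\;\;\tilde\theta\T]\T$ is bounded and tends to zero exponentially.
\item Let $\sigma>0$, $r\notin L_2$, and let Assumption~\ref{A1} hold. Then a.s. $\tilde\theta(t)\to0$, every $\hat\theta_i$ is monotone from some time on, $\int_0^T\|\Phi\|^2dt=O(T)$ and $\int_0^T\|e_{ref}\|^2dt=o(T)$.
\item If, in addition to the hypotheses of 3), $r$ is periodic, then a.s. $e_{ref}(t)\to0$, $\|\tilde\theta(t)\|^2=O(t^{-1}\ln\ln t)$, and
\begin{equation}\label{upper}
\limsup_{T\to\infty}\frac{\int_0^T\tilde\theta_i^2\,dt}{\ln T\,\ln\ln T}\le2v_i,\qquad i=1,\dots,n+1 .
\end{equation}
\end{enumerate}
\end{theorem}

The next two theorems concern all admissible laws. We say that a law \emph{succeeds} on a sample path if \eqref{mono} holds and $\tilde\theta(t)\to0$.

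\begin{theorem}\label{T2}
Let $\sigma>0$.
\begin{enumerate}
\item For any $r$, $x_0$, $\theta_0$, no admissible law succeeds with probability one for all $\Theta\in\cD$ satisfying Assumption~\ref{A1}.
\item If $r\in L_2$ and $\delta<1/2$, then, for any $x_0$, $\theta_0$, no admissible law succeeds with probability at least $1-\delta$ for all such $\Theta$.
\item For $n=2$, $\sigma G=I$, $r\equiv1$, $\theta_0=[0\;\;0\;\;1]\T$ and a suitable $x_0$, no admissible law succeeds with probability at least $4/5$ for all $\Theta\in\cD$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T3}
Let $\sigma>0$ and let $r\notin L_2$ be periodic. Fix $x_0$, $\theta_0$, an index $i$ and an admissible law. For Lebesgue-almost every $\Theta\in\cD$, a.s. on the event that $\tilde\theta(t)\to0$ and $\hat\theta_i$ is monotone from some time on,
\begin{equation}\label{lower}
\liminf_{T\to\infty}\frac{\int_0^T\tilde\theta_i^2\,dt}{\ln T\,\ln\ln T}\ge2v_i .
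\end{equation}
\end{theorem}

\emph{The proofs of Propositions \ref{P1}, \ref{P2} and Theorems \ref{T1}--\ref{T3} are given in the Appendix.}

Thus, for $\sigma>0$ and $0<\delta<1/2$, the Goal can be achieved for all plants in $\cD$ satisfying Assumption~\ref{A1} if and only if $r\notin L_2$. For continuous $\hat\theta$, property \eqref{mono} makes every $\hat\theta_i$ monotone, so Theorem~\ref{T3} covers every continuous law that succeeds. For nonzero periodic $r$ and almost every plant, the ratio in \eqref{upper} under the law \eqref{law} converges to exactly $2v_i$.

\begin{remark}
Along the same trajectory, the gains computed from the least-squares estimate have integral squared error $O(\ln T)$ after a finite time, by \eqref{mu} and \eqref{ls} below. So the factor $\ln\ln T$ is due to monotonicity. The constant $2v_i$ does not depend on $\delta$, $\gamma$ or $T_s$.
\end{remark}

\begin{remark}
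For $\sigma=0$, Theorem~\ref{T1} does not need the hypothesis of \cite{GL} that $A$ has no eigenvalue among the desired poles, nor its assumption that filtering preserves FE. On the other hand, \eqref{law} is more expensive than the law of \cite{GL}. The number of stored constraints grows with time, and computing $\cB_k$ requires extremizing rational functions over a convex set. We give no bound on the first certified time, before which an unstable loop keeps growing. Finally, Theorem~\ref{T3} treats all entries of $A$ and $B$ as unknown, and structural knowledge may reduce the constant.
\end{remark}

\section{Numerical Example}
We evaluate Theorem~\ref{T1} in closed form for the plant and settings of \cite[Section IV]{GL}, with noise added:
\[
A=\begin{bmatrix}5&-2\\4&2\end{bmatrix},\quad B=\begin{bmatrix}0\\2\end{bmatrix},\quad h=\begin{bmatrix}1\\0\end{bmatrix},\quad
\chi(p)=p^2+4p+8,\quad r\equiv1,\quad\theta_0=[0\;\;0\;\;2]\T,\quad G=I .
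\]
By \eqref{gains}, $\theta=[11.25\;\;{-5.5}\;\;{-2}]\T$. The initial loop is unstable, with eigenvalues $(7\pm\mathrm i\sqrt{23})/2$, and $K_{r0}$ has the wrong sign. Assumption~\ref{A1} holds, so statements 1), 3) and 4) of Theorem~\ref{T1} apply for every $\sigma>0$.

Differentiating $\tr(A+BK_x)=-4$ gives $J_2=-\frac12[I\;\;K_x\T]$. Let $\Sigma$ solve $A_\Sigma\Sigma+\Sigma A_\Sigma\T=-\sigma^2I$. Changing variables from $\Phi_{ref}$ to $\omega_{ref}$ and taking a Schur complement gives $J_2S^{-1}J_2\T=\frac14\Sigma^{-1}$. The Lyapunov equation gives $\sigma^2\tr\Sigma^{-1}=-2\tr A_\Sigma=8$. Hence $v_2=2$ and, whatever the noise level, a.s.
\[
\int_0^T\tilde\theta_2^2\,dt\le(4+o(1))\ln T\ln\ln T .
\]

\section{Conclusion}
Element-wise monotone APPC with an unknown input matrix has been extended to plants with nondegenerate white process noise. For a generic initial gain and a failure probability $\delta\in(0,1/2)$, it is achievable exactly when the reference is not square integrable. For nonzero periodic references and almost every plant, the optimal integral squared parameter error has been found together with its constant. Laws with bounded memory, degenerate noise and measurement noise are not covered here.

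\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\emph{Proof of Proposition \ref{P1}.} We have $M_\psi(t,\Theta)=\sigma\int_0^tdW\psi\T$, which vanishes if $\sigma=0$. Apply \eqref{mix} to each test with $\epsilon=w\delta e^{-j}$ and sum over the tests. This gives $\Prob\{\Theta\notin\bigcap_k\cS_k(j)\}\le\delta e^{-j}$, which implies all the claims. \hfill$\blacksquare$

\medskip
\emph{Proof of Proposition \ref{P2}.} The sequence $j_k$ is nondecreasing, and it is a.s. bounded by Proposition~\ref{P1}. Let $j_*$ be its final value and $k_*$ the first index at which this value is taken. Then $\hat\theta(t_{k_*})=\theta_0$. For $k\ge k_*$ the sets $\cC_k$ are nested and the dyadic grids refine each other. So the boxes $\cB_k$ are nested, and every index after a certified one is certified.

\emph{Compactness.} If $V_\Phi(t_k)d=0$ with $d\ne0$, then adding $bd\T$, $b\in\R^n$, to a candidate changes no residual up to time $t_k$. Hence $\cC_k$ is unbounded and $k$ is not certified. Consequently, if all $V_\Phi(t_k)$ are singular, then $x$ solves the \emph{frozen} equation
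\begin{equation}\label{frozen}
dx=(Fx+BK_{r0}r)\,dt+\sigma G\,dW
\end{equation}
on $[0,\infty)$. Choose distinct continuity points $s_0,\dots,s_n>0$ of $r$ with $r(s_0)\ne0$. For the solution of \eqref{frozen}, the vectors $x(s_l)$ have a joint density, so the $\omega(s_l)$ are a.s. linearly independent. Since $K_{r0}\ne0$, this gives $V_\Phi(t)\succ0$ for $t>\max s_l$, a contradiction. Thus a.s. $V_\Phi(t_k)\succ0$ for large $k$, and then the test $(\Phi,1,w_0)$ makes $\cS_k(j)$ compact.

\emph{Reduction.} Put $\cC_\infty=\bigcap_{k\ge k_*}\cC_k$. By compactness there is $\Theta''\in\bigcap_k\cS_k(j_*)$. By Proposition~\ref{P1} and joint convexity of \eqref{test}, $\Theta''+s(\Theta-\Theta'')\in\cC_\infty$ for all small $s\ge0$. So, if $\cC_\infty$ is a single point, this point is $\Theta$.

Suppose that $\cC_\infty$ has more than one point. Take $\Theta'=[A'\;\;B']\in\cC_\infty$ with $D=[D_A\;\;D_B]=\Theta'-\Theta\ne0$. Both $\Theta$ and $\Theta'$ pass the tests at a finite level, and their residuals differ by $G^{-1}\int_0^tD\Phi\psi\T ds$. Using $V(I+V)^{-1}V\succeq V-I$ for the test $(\Phi,1,w_0)$, we obtain at all sampling times $t$
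\begin{align}
\int_0^t\|D\Phi\|^2ds&\le C\ln\Big(2+\int_0^t\|\Phi\|^2ds\Big),\label{ea}\\
\Big\|\int_0^tD\Phi\,\psi\,ds\Big\|^2&\le C(1+V_\psi(t))\ln(2+V_\psi(t)),\qquad\psi\in\Psi.\label{eb}
\end{align}
We show in two cases that there are $K$ and $\kappa\ne0$ such that, with $D_1=D_A+D_BK$ and $D_2=D_B\kappa$,
\begin{equation}\label{claim}
D\Phi-D_1x-D_2r\in L_1\cap L_2\qquad\text{and}\qquad D_1=0 .
\end{equation}
This finishes the proof. Indeed, \eqref{claim} gives $\int_0^tD\Phi\,r\,ds=D_2V_r(t)+O(1)$. Since $V_r(t)\to\infty$, inequality \eqref{eb} with $\psi=r$ forces $D_2=0$. Hence $D=0$, a contradiction. Below, Lemma~\ref{L1} is applied only to countably many signals that do not involve $\Theta'$, so it does not matter that $\Theta'$ is random.

\emph{Case 1: some $k\ge k_*$ is certified.} Since $\diam\cC_\infty>0$, the step $q_k$ is eventually constant. Nested bounded boxes on a fixed grid are eventually constant too. Thus $\hat\theta$ converges exponentially to a point $[K\;\;\kappa]\T$ of the final box, $\kappa\ne0$, and $F'=A'+B'K$ is Hurwitz.

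For integers $l\ge1$, put $\eta_l(t)=\int_0^te^{-l(t-s)}\sigma G\,dW$. Since $\Theta\Phi=\Theta'\Phi-D\Phi$, the signal $\tilde x=x-\eta_1$ satisfies
\[
\dot{\tilde x}=(F'+o(1))\tilde x-D\Phi+O(1+\|\eta_1\|).
\]
The homogeneous part is exponentially stable, so $\int_0^t\|\Phi\|^2ds\le C(1+t+\int_0^t\|D\Phi\|^2ds)$. Together with \eqref{ea}, this gives
\[
\int_0^t\|\Phi\|^2ds=O(t),\qquad\int_0^t\|D\Phi\|^2ds=O(\ln t).
\]
The first part of \eqref{claim} follows, because the difference there equals $D_B(\hat\theta\T-[K\;\;\kappa])\omega$.

Write $|z|_P^2=\limsup_{t\to\infty}t^{-1}\int_0^t\|z\|^2ds$. We have shown that $|D_1x+D_2r|_P=0$. This remains true after applying the stable filter $H_l=p/(p+l)$. By \eqref{plant},
\[
H_lx=\eta_l+(p+l)^{-1}[\Theta\Phi]+e^{-lt}x_0 .
\]
Hence $|D_1\eta_l+D_2H_lr|_P\le C/l$, with $C$ independent of $l$. The signal $H_lr$ is bounded and deterministic, so by Lemma~\ref{L1} the left side is at least $\sigma\|D_1G\|/\sqrt{2l}$. Letting $l\to\infty$ gives $D_1=0$.

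\emph{Case 2: no $k\ge k_*$ is certified.} Then \eqref{frozen} holds for $t\ge t_{k_*}$, and $D\Phi=D_1x+D_2r$ there, with $K=K_{x0}$ and $\kappa=K_{r0}$. It remains to show that $D_1=0$. The index $k_*$ has countably many possible values. So we may use almost sure properties of the solution of \eqref{frozen} started from $x(t_k)$ at a fixed time $t_k$.

By Assumption~\ref{A1}, $F$ has no eigenvalue on the imaginary axis. Let $\Pi_u$, $\Pi_s$ be its unstable and stable spectral projectors. Let $F_u$, $F_s$ be the restrictions of $F$ to their ranges, let $\chi_u$, $\chi_s$ be the corresponding characteristic polynomials, and let $\nu=\deg\chi_u$. Fix $\epsilon\in(0,1/2)$. Variation of constants and Lemma~\ref{L1} give
\[
x(t)=e^{Ft}\bar x+O(t^\epsilon),\qquad
\bar x=e^{-Ft_k}\Pi_ux(t_k)+\int_{t_k}^\infty e^{-Fs}\Pi_u(BK_{r0}r\,ds+\sigma G\,dW).
\]
Given the past up to $t_k$, the vector $\bar x$ is a nondegenerate Gaussian vector in the range of $\Pi_u$. By controllability, $F_u$ has a cyclic vector, so $\bar x$ is a.s. cyclic. Therefore
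\begin{equation}\label{X}
X(t):=[\fH x\;\cdots\;\fH^\nu x]=e^{Ft}\big[(F_u+I)^{-1}\bar x\;\cdots\;(F_u+I)^{-\nu}\bar x\big]+O(t^\epsilon),
\end{equation}
where the columns in the last bracket form a basis of the range of $\Pi_u$. For large $t$, the matrix $X$ thus has full column rank, its pseudoinverse $X^+$ decays exponentially, and $\Pi_sX=O(t^\epsilon)$. If $\nu=0$, the terms containing $X$ are absent.

\emph{Unstable modes.} Since $\Phi$ grows at most exponentially, \eqref{ea} gives $\int_0^t\|D_1x\|^2ds=O(t)$. Hence $D_1X=O(\sqrt t)$, and \eqref{X} gives $D_1e^{Ft}\Pi_u=O(\sqrt t)$. Multiplying on the right by the exponentially decaying matrix $e^{-Ft}\Pi_u$ yields $D_1\Pi_u=0$. If $\nu=n$, we are done.

\emph{Stable modes.} Let $\nu<n$, and write $\simeq$ for equality up to an exponentially decaying term. The filters
\[
g_u=\frac{\chi_u(p)}{(p+1)^\nu},\qquad g_s=\frac{\chi_s(p)}{(p+1)^{n-\nu}},\qquad g=g_sg_u
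\]
are polynomials in $\fH$ with constant term one. So $x-g_ux$ lies in the range of $X$, and
\[
\zeta_\nu=(I-XX^+)\,g_ux .
\]
Moreover, $g_ux=O(t^\epsilon)$ because $\chi_u(F)\bar x=0$. It follows that $\zeta_\nu=O(t^\epsilon)$ and $\Pi_s\zeta_\nu\simeq g_u\Pi_sx$.

Next, $\Pi_sx\simeq z+x_r$, where $z$ and $x_r$ are the zero-state responses of the stable part of \eqref{frozen} to the noise and to $r$. The signal $x_r$ is bounded and deterministic, and
\[
gx_r=(p+1)^{-n}\adj\{pI-F\}\Pi_sBK_{r0}\,r
\]
is a constant linear combination of $\fH r,\dots,\fH^nr$. Therefore
\[
\psi_*:=g_s\Pi_s\zeta_\nu-gx_r\simeq gz
\]
is a constant linear combination of members of $\Psi$ that are $O(t^\epsilon)$. By \eqref{eb}, $\int_0^tD\Phi\,\psi_*\T ds=o(t)$ along the sampling times.

On the other hand, $D\Phi\simeq D_1z+D_1x_r+D_2r$. Let $\Sigma_s$ be the stationary covariance of $z$. Its range equals that of $\Pi_s$. In the stationary regime $\mathbb E\,z(t)z\T(t-s)=e^{F_ss}\Sigma_s$ for $s\ge0$, so $\mathbb E\,z(\fH^lz)\T=(I-F_s)^{-l}\Sigma_s$. Lemma~\ref{L1}, applied to $z$ together with the filter states, gives
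\[
0=\lim_{k\to\infty}\frac1{t_k}\int_0^{t_k}D\Phi\,\psi_*\T ds=D_1\,g(-F_s)\,\Sigma_s .
\]
The eigenvalues of $g(-F_s)$ are $\det(-\lambda I-F)/(1-\lambda)^n$ with $\lambda\in\spec\{F_s\}$. They are nonzero by Assumption~\ref{A1}. Hence $D_1\Pi_s=0$, which proves \eqref{claim}. \hfill$\blacksquare$

\medskip
The following lemma is used in both rate bounds. Put $\mu(t)=1+\max_{s\le t}\|\int_0^sdW\Phi\T\|$.

\begin{lemma}\label{L2}
Let $\sigma>0$. For any admissible law, a.s. on the event $\{\tilde\theta\to0\}$, we have $\int_0^T\|\Phi\|^2dt=O(T)$ and $\int_0^T\|e_{ref}\|^2dt=o(T)$. If $r\notin L_2$ is periodic, then also
\begin{equation}\label{mu}
V_\Phi(t)/t\to S,\qquad\mu^2(t)=O(t\ln\ln t),\qquad\int_1^T\mu^2(t)\,t^{-2}dt=O(\ln T).
\end{equation}
\end{lemma}

\emph{Proof.} On this event the homogeneous part of \eqref{error} is exponentially stable. By Lemma~\ref{L1}, $\int_0^T\|\omega_{ref}\|^2dt=O(T)$. So the squared norms of $e_{ref}$ and of $\Phi-\Phi_{ref}$ have integrals $o(T)$. This gives the first claims and $V_\Phi/t\to S$.

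By the Dambis--Dubins--Schwarz theorem, each entry of $\int_0^tdW\Phi\T$ is a Brownian motion $\beta$ evaluated at a diagonal entry of $V_\Phi(t)$, which is at most $Ct$. Let $\beta^*(t)=\max_{s\le t}|\beta(s)|$. The law of the iterated logarithm gives the second relation in \eqref{mu}. By Brownian scaling, $e^{-s}\beta^*(e^s)^2$ is a stationary process with finite mean. Birkhoff's ergodic theorem then gives $\int_1^T\beta^*(Ct)^2t^{-2}dt=O(\ln T)$, and the third relation follows. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{T1}.} 1) On $\cE$ we have $j_k=0$ and $\Theta\in\cC_k$ for all $k$. There are no resets, and the certified boxes are nested and contain $\theta$. Suppose that $\theta_{0,i}\le\theta_i$, the other case being symmetric. The projections of $\theta_{0,i}$ on nested intervals containing $\theta_i$ form a nondecreasing sequence in $[\theta_{0,i},\theta_i]$. By \eqref{law} and induction on $k$, we get $\hat\theta_i(t)\le\theta^\circ_{k,i}\le\theta_i$ on $[t_k,t_{k+1}]$. Hence $\hat\theta_i$ is nondecreasing and \eqref{mono} holds.

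2) Apply the test $(\Phi,1,w_0)$ at time $t_k$ to $\Theta$ and to $\Theta'\in\cC_k$. The singular values of $V_\Phi(I+V_\Phi)^{-1/2}$ are at least $\alpha/\sqrt{1+\alpha}$, so the triangle inequality gives $\|\Theta'-\Theta\|\le\varrho$. The grid step is at most $4\varrho^2$, and $f$ is Lipschitz near $\Theta$. For small $\varrho_0$, the box $\cB_k$ is therefore defined and lies within distance $c\varrho$ of $\theta$. Since $A_\Sigma$ is Hurwitz and $K_r\ne0$, the index $k$ is certified if $\varrho_0$ is small enough. All later targets lie in $\cB_k$, and $\|\tilde\theta(t_k)\|\le\|\tilde\theta(0)\|$ by 1). The bound now follows from \eqref{law}.

If $\sigma=0$ and $\Phi\in\mathrm{FE}$, then $\varrho=0$ for any $t_k\ge t_e$, and $\omega_{ref}$ is bounded. So \eqref{error} is an exponentially stable system with an exponentially decaying input.

3) By Proposition~\ref{P2}, $\Theta\in\cC_k$ for $k\ge k_*$ and $\diam\cC_k\to0$. As in 2), all large indices are certified and $\theta_k^\circ\to\theta$. Hence $\tilde\theta\to0$. The argument of 1) applies from $t_{k_*}$ on, and Lemma~\ref{L2} gives the remaining claims.

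4) Let $t=t_k$ be large, and choose $m$ with $2^m\le t/\ln\ln t<2^{m+1}$. Then $m\le k$ and, by \eqref{mu},
\[
\ln(1/w_m)=(1+o(1))\ln\ln t,\qquad\ln\det(I+2^{-m}V_\Phi)=O(\ln\ln\ln t),
\]
\[
V_\Phi(2^mI+V_\Phi)^{-1}V_\Phi=t(S+o(1)).
\]
For $\Theta'=\Theta+D\in\cC_k$ we have $M_\Phi(t,\Theta')=\sigma\int_0^tdW\Phi\T-G^{-1}DV_\Phi$. Since $j_k$ is bounded, the test $(\Phi,2^m,w_m)$ gives, uniformly on $\cC_k$,
\[
\|G^{-1}DS^{1/2}\|\le\sigma\sqrt{(2+o(1))\,t^{-1}\ln\ln t}+C\mu(t)/t .
\]
In particular, $\|D\|^2$ and the grid step are $O(t^{-1}\ln\ln t)$. By Taylor's formula,
\[
f_i(\Theta')-\theta_i=\langle G\T J_iS^{-1/2},\,G^{-1}DS^{1/2}\rangle+O(\|D\|^2).
\]
The Cauchy--Schwarz inequality then yields
\begin{equation}\label{target}
|\theta^\circ_{k,i}-\theta_i|\le\sqrt{(2v_i+o(1))\,t^{-1}\ln\ln t}+C\mu(t)/t .
\end{equation}
As $\mu$ is nondecreasing, \eqref{target} holds for all $t\in[t_k,t_{k+1})$ after enlarging $C$.

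Up to an exponentially decaying term, $\tilde\theta_i$ is the response of the filter $\gamma/(p+\gamma)$ to $\theta_{k,i}^\circ-\theta_i$. This filter has $L_2$ gain one. So \eqref{target}, \eqref{mu} and Minkowski's inequality give \eqref{upper}. They also give $\|\tilde\theta\|^2=O(t^{-1}\ln\ln t)$. Since $\omega_{ref}=O(t^\epsilon)$ for every $\epsilon>0$, the input in \eqref{error} tends to zero, and so does $e_{ref}$. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{T2}.} Let $\cF_t$ be the filtration of $x$. For an admissible law, $\int_0^t\|\Phi\|^2ds$ is finite on every continuous path. Hence, by \cite[Chapter 7]{LS}, the distribution of $x$ on $[0,t]$ is equivalent to that of $x_0+\sigma GW$, with density
\begin{equation}\label{lik}
\exp\Big(\Big\langle\Xi,\int_0^t(\sigma G)^{-1}dx\,\Phi\T\Big\rangle-\tfrac12\tr\Xi V_\Phi(t)\Xi\T\Big),\qquad\Xi=(\sigma G)^{-1}\Theta .
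\end{equation}
Let $\tau=\inf\{t:\hat\theta(t)\ne\theta_0\}$, and define the sets of paths
\[
E_i^\pm=\{\tau<\infty\ \text{ and }\ \pm(\hat\theta_i-\theta_{0,i})\ge0\text{ on }[\tau,\tau+\eta)\text{ for some }\eta>0\}\in\cF_{\tau+}.
\]
The intersection of all $2(n+1)$ of these sets is empty, by the definition of $\tau$. If $\pm(\theta_i-\theta_{0,i})>0$, then success implies $E_i^\pm$.

The densities \eqref{lik} of the adaptive loop and of the frozen loop \eqref{frozen} are continuous martingales that coincide up to $\tau$. By optional stopping, both loops give the same probability to every $\cF_{\tau+}$-measurable subset of $\{\tau<\infty\}$. We therefore compute with the frozen distributions, denoted by $Q$ with subscripts.

1), 2) Choose $F$ such that $[F\;\;e_n]\in\cD$, $\spec\{F\}\cap\spec\{-F\}=\emptyset$, and all entries of $f([F\;\;e_n])$ are nonzero. A generic $F$ has these properties. The plants $\Theta_\pm=[F\mp\epsilon e_nK_{x0}\;\;\;{\pm\epsilon e_n}]$ lie in $\cD$, satisfy Assumption~\ref{A1}, and
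\[
f(\Theta_\pm)=[K_{x0}\;\;0]\T\pm\epsilon^{-1}f([F\;\;e_n]).
\]
For small $\epsilon>0$, the vectors $f(\Theta_\pm)-\theta_0$ have opposite signs in every entry. A law that succeeds with probability at least $1-\delta$ on both plants thus yields disjoint events $E_+$, $E_-$ with $Q_\pm(E_\pm)\ge1-\delta$. The frozen drifts are $Fx\pm\epsilon e_nK_{r0}r$.

Let $\delta=0$. Then $Q_+(E_+\cap\{\tau<t\})>0$ for some $t$. Since $Q_+$ and $Q_-$ are equivalent on $\cF_t$, we get $Q_-(E_+)>0$. This contradicts $Q_-(E_-)=1$.

Let $r\in L_2$ and $\delta<1/2$. The relative entropy between $Q_+$ and $Q_-$ on the whole half-line equals
\[
2\epsilon^2K_{r0}^2\|(\sigma G)^{-1}e_n\|^2\int_0^\infty r^2dt .
\]
By Pinsker's inequality, their total variation distance tends to zero with $\epsilon$. This contradicts $Q_+(E_+)-Q_-(E_+)\ge1-2\delta$.

3) Choose $b\in\R^2$ with $b_1b_2\ne0$ and $0<h\T b<\chi(0)$, and put $x_0=-b$. Suppose that a law succeeds with probability at least $4/5$ for every plant in $\cD$.

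For a unit vector $d$, let $A_d=2dd\T-I$, and let $Q_d$ be the frozen distribution for the plant $[A_d\;\;A_db]$. For all but finitely many $d$, this plant lies in $\cD$ and has $K_r=\chi(0)/h\T b>1$. Hence $Q_d(E_3^+)\ge4/5$.

Let $Q$ be the frozen distribution for the uncontrollable plant $[I\;\;b]$. The solution of the scalar equation $dz=\pm z\,dt+dW$, $z(0)=0$, has covariance $e^{\pm t}\sinh s$ for $s\le t$, and
\[
e^t\sinh s=2\sinh s\sinh t+e^{-t}\sinh s .
\]
Consequently, under both $Q$ and $Q_d$,
\[
x(t)+b=2\bar x\sinh t+z(t),
\]
where $z$ is independent of $\bar x$ and is distributed as the solution of $dz=-z\,dt+dW$, $z(0)=0$, in $\R^2$. Under $Q$ we have $\bar x\sim N(0,I/2)$. Under $Q_d$ we have $\bar x=\rho d$ with $\rho\sim N(0,1/2)$. In polar coordinates, $Q$ is therefore the average of the measures $\sqrt\pi|\rho|\,Q_d$ over uniformly distributed $d$. The Cauchy--Schwarz inequality gives $1-Q(E_3^+)\le\sqrt{\pi/10}<0.57$. Thus, for some finite $t$,
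\begin{equation}\label{res}
Q(E_3^+\cap\{\tau<t\})>2/5 .
\end{equation}

Now let $R$ be the rotation by a right angle, and consider the plants $[I\pm\epsilon R\;\;\;b]$. For small $\epsilon>0$ they lie in $\cD$ and, by \eqref{gains},
\[
K_x=\mp\frac{\chi(1)(Rb)\T}{\epsilon\|b\|^2}+O(1),\qquad K_r=-\frac{\chi(0)}{h\T b}+o(1)<0 .
\]
For these two plants, success implies events $E_+$, $E_-$ that do not depend on $\epsilon$. They prescribe opposite signs for the first two entries, and both lie in $E_3^-$. So $E_+\cap E_-\cap E_3^+=\emptyset$.

As $\epsilon\to0$, the two frozen distributions converge to $Q$ in total variation on $\cF_t$, since the relative entropies are $O(\epsilon^2)$. Hence $Q(\{\tau<t\}\setminus E_\pm)\le1/5$. It follows that $Q(E_3^+\cap\{\tau<t\})\le2/5$, which contradicts \eqref{res}. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{T3}.} Draw $\Theta$ at random so that $(\sigma G)^{-1}\Theta$ has independent $N(0,1)$ entries. This prior is equivalent to Lebesgue measure. By \eqref{lik}, the conditional distribution of $\Theta$ given $\cF_t$ is that of
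\begin{equation}\label{post}
\Theta'=\bar\Theta(t)+\sigma GZ(I+V_\Phi(t))^{-1/2},\qquad
\bar\Theta(t)=\int_0^tdx\,\Phi\T\,(I+V_\Phi(t))^{-1},
\end{equation}
where $Z$ is a standard Gaussian matrix.

Fix an integer $a\ge1$. For $t\ge a$, put $L(t)=\sup_{a\le s\le t}\hat\theta_i(s)$ and consider the overshoot events
\[
O_t=\{t^{-1/2}\le L(t)-f_i(\Theta)\le2t^{-1/2}\}.
\]
If both $O_s$ and $O_t$ occur with $s<t$, then $t\le4s$, because $L$ is nondecreasing. Hence $\int_a^\infty1_{O_t}\,dt/t\le\ln4$ on every path. Let $P_t=\Prob(O_t\mid\cF_t)$ be the path functional computed from \eqref{post}. Taking expectations shows that
\begin{equation}\label{sum}
\int_a^\infty P_t\,\frac{dt}t<\infty\quad\text{a.s.}
\end{equation}
By Fubini's theorem, for almost every fixed $\Theta$, relation \eqref{sum} holds a.s. for all $a$. The same is true of its mirror image, obtained by changing the signs of $\hat\theta_i$ and $f_i$.

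Fix such a $\Theta$ and a path on which these relations and Lemma~\ref{L2} hold, $\tilde\theta\to0$, and $\hat\theta_i$ is eventually monotone. By symmetry, let $\hat\theta_i$ be nondecreasing on $[a,\infty)$, so that $L=\hat\theta_i$ there. Since $\bar\Theta-\Theta=(\sigma G\int_0^tdW\Phi\T-\Theta)(I+V_\Phi)^{-1}$, we have for large $t$
\begin{equation}\label{ls}
\|\bar\Theta(t)-\Theta\|+|f_i(\bar\Theta(t))-\theta_i|\le C\mu(t)/t\to0 .
\end{equation}

Put $Y_t=\sqrt t\,(\hat\theta_i(t)-f_i(\bar\Theta(t)))$. Then $P_t$ is the probability, with respect to $Z$ in \eqref{post}, that
\[
\sqrt t\,(f_i(\Theta')-f_i(\bar\Theta))\in[Y_t-2,\;Y_t-1].
\]
By Chebyshev's inequality, $\|\Theta'-\bar\Theta\|\le t^{-1/3}$ except with probability $O(t^{-1/3})$. In this ball the left side differs by $O(t^{-1/6})$ from its linearization at $\bar\Theta$. The linearization is a centered Gaussian variable whose variance tends to $v_i$. We bound its density from below on $[Y_t-\frac74,\,Y_t-\frac54]$. For any fixed $v\in(0,v_i)$, there are thus $c'>0$ and $a'\ge a$ such that
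\[
P_t\ge c'\exp\Big(-\frac{(|Y_t|+2)^2}{2v}\Big)-Ct^{-1/3},\qquad t\ge a'.
\]
By \eqref{sum}, the integral $C_1=\int_{a'}^\infty\exp(-(|Y_t|+2)^2/(2v))\,dt/t$ is finite. Jensen's inequality for the probability measure $dt/(t\ln(T/a'))$ on $[a',T]$ gives
\[
\int_{a'}^T(|Y_t|+2)^2\,\frac{dt}t\ge2v\,\ln\frac T{a'}\;\ln\frac{\ln(T/a')}{C_1}=(2v+o(1))\ln T\ln\ln T .
\]
Finally, by \eqref{ls},
\[
\frac{|Y_t|+2}{\sqrt t}\le|\tilde\theta_i(t)|+\frac{C\mu(t)}t+\frac2{\sqrt t}.
\]
By \eqref{mu}, the squares of the last two terms have integrals $O(\ln T)$. Minkowski's inequality shows that the lower limit in \eqref{lower} is at least $2v$. Letting $v\uparrow v_i$ completes the proof. \hfill$\blacksquare$

\end{document}
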